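# Smoothed Complexity of Inexact Spectral Projected Gradient Methods on Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an objective with Lipschitz gradient and curvature at least $-\rho$, on a closed convex subset of an $n$-dimensional cube of side $D$. Add a random linear term with independent coefficients, uniform in $[-\delta,\delta]$. We prove that the nonmonotone inexact variable metric method of Birgin, Martínez and Raydan then reaches an $\varepsilon$-stationary point in an expected number of iterations of order
$$n^3\,(D/\delta)\,(1+\rho D/\delta)^n\,\log(1/\varepsilon).$$
No convexity, error bound or semialgebraicity is assumed. The starting point and the inexact directions may be chosen by an adversary who knows the perturbation. For this count, with $D=1$ and $0<\rho\le2\delta\le1$, the coefficient of the logarithm is optimal up to a factor $O(n^3)$. We also treat intersections of randomly translated convex sets that contain a ball of fixed radius. There, a version of the Inexact Spectral Projected Gradient method with an added correction step keeps its iterates interior and needs, almost surely, $O(\log^2(1/\varepsilon))$ Dykstra cycles in total. With high probability, the constants are polynomial if $\rho D/\delta=O((\log n)/n)$, or if the objective can be made convex by adding a quadratic form of fixed rank.

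**Key words:** Smoothed analysis, nonconvex optimization, projected gradient, nonmonotone line search, Dykstra's algorithm.

**AMS Subject Classification:** 65K05, 68Q25, 90C26, 90C31, 90C60.

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega, \tag{1}$$

with $\Omega\subset\mathbb R^n$ compact and convex, and $f$ smooth but possibly nonconvex.

The Spectral Projected Gradient (SPG) method [5] treats (1) with spectral steplengths and the nonmonotone line search of [14]. Birgin, Martínez and Raydan [6] extended it to intersections of simple sets. Their inexact method (ISPG) replaces each projection by finitely many cycles of Dykstra's algorithm [7]. They proved that limit points are stationary, but gave no bound on the work. Their experiments, on convex problems with random data, never needed more than 34 iterations or 1363 cycles.

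Worst-case analysis does not predict such behavior. The known estimates for the outer iterations are polynomial in $1/\varepsilon$ [13], and steepest descent can need almost $\varepsilon^{-2}$ steps on a nonconvex function [8]. Dykstra's algorithm can stall for arbitrarily long [4]. The known linear rates require structure. For the outer iteration this is an error bound or a Kurdyka–Łojasiewicz inequality [3, 17]. For the inner one it is polyhedrality, or cone reducibility with strict complementarity [10, 23].

We show that a small random perturbation of the data can replace these hypotheses, even when $f$ is not convex. This is a smoothed analysis in the sense of Spielman and Teng [21]. The effect of nonconvexity is measured by a volume $A$, which equals $(1+\rho D/\delta)^n$ in the setting of the abstract. There are three results.

1. After a random linear perturbation of the objective, the model algorithm of [6] needs $O(n^3(D/\delta)A\log(1/\varepsilon))$ iterations in expectation (Theorem 2.1). This covers SPG and the outer iteration of ISPG without modification.
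2. Suppose that the sets are also translated at random and that their intersection always contains a ball of fixed radius. If a correction step is added to the inner procedure, the total number of Dykstra cycles is, with high probability, at most a polynomial factor times $A^4\log^2(1/\varepsilon)$ (Theorem 3.1).
3. The first bound is uniform over starting points. In such a bound the factor $A$ is necessary, with the same base, for $D=1$ and $0<\rho\le2\delta\le1$ (Theorem 4.1).

Smoothed bounds that are logarithmic in $1/\varepsilon$ were obtained for matrix games by Anagnostides and Sandholm [1], and for convex objectives under Wishart perturbations by Cortild and Cartis [9]. Random linear terms are used in stochastic convex optimization in [2], and low-rank quasi-concave minimization over polytopes receives a smoothed analysis in [16]. For nonconvex problems, Drusvyatskiy, Ioffe and Lewis [11] prove that almost every linear perturbation of a semialgebraic problem is nondegenerate, without quantitative estimates. We know of no earlier logarithmic bound for general nonconvex objectives on arbitrary convex sets.

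Our main tool is a covering estimate for nearly stationary points. The idea of measuring near-critical values goes back to Yomdin [24], whose estimates rest on higher derivatives. Ours needs only a lower bound on the curvature. It combines Minty's parametrization [18] with the maximal inequality of Stein and Strömberg [22].

Section 2 counts the outer iterations and Section 3 counts the projections. Section 4 contains the lower bound, and Section 5 discusses the limits of the results.

## 2 The model algorithm and its smoothed complexity

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection, $N_\Omega$ for the normal cone, and $U=[-\frac12,\frac12]^n$. We also set $g=\nabla f$ and $g_k=g(x_k)$.

**Assumption 2.1.** The set $\Omega$ is a nonempty closed convex subset of a compact convex set $X\subset DU$. The objective is
$$f(x)=F(x)-v^Tx,\qquad v\text{ uniformly distributed in }[-\delta,\delta]^n .$$
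The function $F$ is continuously differentiable near $X$, and $\nabla F$ is $L$-Lipschitz on $X$. The function $F(x)+\frac12x^THx$ is convex on $X$, where $H$ is symmetric positive semidefinite and $\|H\|\le L$. Moreover, $\|g\|\le G$ on $X$ for every $v$. We take $L,D,G\ge1\ge\delta>0$.

The choice $H=LI$ is always possible. Define
$$A=\operatorname{vol}\big(U+(D/\delta)HU\big)\ge1 .$$

**Remark.** If $H=\rho I$, then $A=(1+\rho D/\delta)^n$. In general, the volume formula for zonotopes gives
$$A=\sum_{j=0}^n(D/\delta)^j\sum_{|I|=|J|=j}|\det H_{IJ}|\le\det\big(I+(nD/\delta)H\big).$$
The inequality follows from $2|\det H_{IJ}|\le\det H_{II}+\det H_{JJ}$ and $\binom nj\le n^j$. In particular, $A\le(1+nLD/\delta)^{\operatorname{rank}H}$.

We measure stationarity at $x\in\Omega$ by the number $\chi(x)\ge0$ given by
$$\chi(x)^2=\max_{u\in\Omega}\{2g(x)^T(x-u)-\|u-x\|^2\}.$$
This function is continuous, is at most $G$, and vanishes exactly at the stationary points. The maximum is attained at $x^+=P_\Omega(x-g(x))$, and the projection inequality gives
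$$\|x-x^+\|^2\le g(x)^T(x-x^+)\le\chi(x)^2. \tag{2}$$
Thus $\chi$ dominates the usual projected gradient norm. Testing the maximum at $x+t(u-x)$ gives
$$g(x)^T(x-u)\le\frac{\chi(x)^2}{2t}+\frac t2\|u-x\|^2\qquad(u\in\Omega,\ 0<t\le1). \tag{3}$$
We abbreviate $\chi_k=\chi(x_k)$.

**Algorithm 2.1: Inexact variable metric method [6]**

The data are $\eta\in(0,1]$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, an integer $M\ge1$ and $x_0\in\Omega$. While $\chi_k>0$, perform the following steps.

**Step 1.** Choose a symmetric positive definite $B_k$ with $\|B_k\|\le L$ and $\|B_k^{-1}\|\le L$. Put $Q_k(d)=\frac12d^TB_kd+g_k^Td$, and let $Q_k^*$ be its minimum on $\Omega-x_k$. Find $d_k\in\Omega-x_k$ with
$$Q_k(d_k)\le\eta Q_k^*. \tag{4}$$

**Step 2.** Let $f_{\max}$ be the largest value of $f$ among the last $\min\{k+1,M\}$ iterates. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until
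$$f(x_k+\alpha d_k)\le f_{\max}+\gamma\alpha g_k^Td_k .$$
Set $x_{k+1}=x_k+\alpha d_k$.

A *run* is any sequence produced by these rules. For a given $v$, let $T(\varepsilon)$ be the supremum, over all starting points and all runs, of the first index $k$ with $\chi_k\le\varepsilon$. Upper bounds will be proved for a measurable majorant of $T(\varepsilon)$, and the lower bound for a measurable minorant.

The symbol $\mathcal P$ denotes a polynomial in $n,L,D,G,1/\delta$ whose coefficients depend only on the parameters of the algorithm. It may change from one occurrence to the next.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(a) There is a constant $C$, depending only on $L,M,\eta,\gamma,\sigma_1$, such that*
$$\mathbb E\,T(\varepsilon)\le C\,n^3\,\frac D\delta\,A\,\log_2\frac{2G}\varepsilon\qquad(0<\varepsilon\le G).$$

*(b) For $\zeta\in(0,1)$, with probability at least $1-\zeta$, the bound $T(\varepsilon)\le(\mathcal PA/\zeta)\log_2(2G/\varepsilon)$ holds for all $\varepsilon\in(0,G]$ simultaneously.*

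*(c) Almost surely, every run either stops at a stationary point or converges R-linearly to one.*

The proof uses four lemmas. The first is stated for set-valued maps, because Section 3 applies it to a primal-dual system.

We need the following maximal inequality [22]. Let $\mu$ be a finite measure on $\mathbb R^N$, and let $\mathcal M\mu(\theta)$ be the supremum of $\mu(B)/\operatorname{vol}(B)$ over the Euclidean balls $B$ centered at $\theta$. Then, for an absolute constant $c$,
$$\operatorname{vol}\{\mathcal M\mu>K\}\le cN\mu(\mathbb R^N)/K. \tag{5}$$
In [22] this is stated for integrable functions, and it passes to measures by mollification. After a linear change of variables, it holds for the balls of any inner-product norm.

**Lemma 2.1.** *Let $\Lambda$ be a symmetric positive definite $N\times N$ matrix, and put $|\xi|_\Lambda^2=\xi^T\Lambda\xi$ and $|\omega|_*^2=\omega^T\Lambda^{-1}\omega$. Let $\Phi:\mathbb R^N\rightrightarrows\mathbb R^N$ have its domain in a compact convex set $Z$, and assume that $\Phi+\Lambda$ is maximal monotone. Let $\theta$ be uniform in $\Theta=[-\delta,\delta]^N$, and define*
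$$A'=\frac{\operatorname{vol}(\Theta+2\Lambda Z)}{\operatorname{vol}\Theta},\qquad Y(t)=\{\xi:\ |\omega-\theta|_*\le t\text{ for some }\omega\in\Phi(\xi)\}.$$
*Then there are random variables $\mathcal N(t)$, $t>0$, with the following properties.*

*(i) $Y(t)$ is the union of at most $\mathcal N(t)$ sets of $|\cdot|_\Lambda$-diameter at most $3Nt$.*

*(ii) $\mathbb E\,\mathcal N(t)\le eA'$.*

*(iii) For an absolute constant $c'$ and all $t_1,K>0$,*
$$\mathbb P\Big(\sup_{j=0,1,\dots}\mathcal N(2^{-j}t_1)>K\Big)\le c'\Big(N+\log^+\frac{t_1\|\Lambda\|^{1/2}}\delta\Big)\frac{A'}K .$$

**Proof.** By Minty's theorem [18], each $w\in\mathbb R^N$ has a unique representation $w=\omega+2\Lambda\xi$ with $\omega\in\Phi(\xi)$. Put $R(w)=\omega$. For two such representations, monotonicity gives
$$|w-w'|_*^2=|\omega-\omega'|_*^2+4\big[(\omega-\omega')^T(\xi-\xi')+|\xi-\xi'|_\Lambda^2\big]\ge|\omega-\omega'|_*^2 .$$
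So $R$ is nonexpansive for $|\cdot|_*$. Define a measure by $\mu(E)=\operatorname{vol}R^{-1}(E)$. Since $w-R(w)\in2\Lambda Z$, every compact set $E$ satisfies
$$\mu(E)\le\operatorname{vol}(E+2\Lambda Z). \tag{6}$$
Let $\mathbb B_t$ be the closed $|\cdot|_*$-ball of radius $t$ about the origin, and set
$$\mathcal N(t)=\frac{\mu(\theta+\mathbb B_{(N+1)t})}{\operatorname{vol}\mathbb B_{Nt}} .$$

(i) In $W=R^{-1}(\theta+\mathbb B_t)$, take a maximal family of points with mutual distances greater than $2Nt$. The balls of radius $Nt$ about them are disjoint, and $R$ maps them into $\theta+\mathbb B_{(N+1)t}$. Hence the family has at most $\mathcal N(t)$ members. By maximality, the concentric balls of radius $2Nt$ cover $W$. If $w,w'\in W$ lie in one of these balls, then
$$2|\xi-\xi'|_\Lambda\le|w-w'|_*+|\omega-\omega'|_*\le4Nt+2t\le 6Nt .$$
Since $Y(t)$ is the image of $W$ under $w\mapsto\xi$, this proves (i).

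(ii) By Fubini's theorem and (6),
$$\int_\Theta\mu(\theta+\mathbb B_s)\,d\theta=\int_{\mathbb B_s}\mu(\Theta+b)\,db\le A'\operatorname{vol}(\Theta)\operatorname{vol}(\mathbb B_s).$$
Take $s=(N+1)t$ and use $(1+1/N)^N\le e$.

(iii) Let $\mu'$ be the restriction of $\mu$ to $(1+1/N)\Theta$. By (6) and the convexity of $Z$, its mass is at most $eA'\operatorname{vol}\Theta$. If $N(N+1)t\|\Lambda\|^{1/2}\le\delta$, then $\theta+\mathbb B_{(N+1)t}\subset(1+1/N)\Theta$, so $\mathcal N(t)\le e\,\mathcal M\mu'(\theta)$. Thus (5) controls all these values of $t$ at once.

At most $1+\log_2^+(N(N+1)t_1\|\Lambda\|^{1/2}/\delta)$ indices $j$ remain. To each of them we apply (ii) and Markov's inequality. □

In the rest of this section, Lemma 2.1 is used with
$$N=n,\quad\theta=v,\quad\Phi=\nabla F+N_\Omega,\quad\Lambda=H+\frac\delta{nD}I,\quad Z=DU .$$
The map $\Phi+\Lambda$ is the subdifferential of a closed proper convex function, so it is maximal monotone. Moreover,
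$$A'=\operatorname{vol}\big((1+1/n)U+(D/\delta)HU\big)\le eA .$$
We put $t(s)=2Ls\sqrt{nD/\delta}$.

**Lemma 2.2.** *For $s>0$, the set $\{f(x):x\in\Omega,\ \chi(x)\le s\}$ is covered by at most $\mathcal N(t(s))$ intervals of length $36L^2n^3(D/\delta)s^2$.*

**Proof.** For $x\in\Omega$, the vector $\omega=\nabla F(x^+)+x-g(x)-x^+$ belongs to $\Phi(x^+)$, and $\omega-v=g(x^+)-g(x)+x-x^+$. By (2),
$$\|\omega-v\|\le2L\chi(x),\qquad|f(x)-f(x^+)|\le2L\chi(x)^2. \tag{7}$$
Therefore $\chi(x)\le s$ implies $x^+\in Y(t(s))$.

For $\xi,\xi'\in\Omega$ and any $\omega\in\Phi(\xi)$, the convexity of $f+\frac12|\cdot|_\Lambda^2$ gives
$$f(\xi)-f(\xi')\le|\omega-v|_*\,|\xi-\xi'|_\Lambda+\tfrac12|\xi-\xi'|_\Lambda^2. \tag{8}$$
So $f$ varies by at most $8n^2t(s)^2=32L^2n^3(D/\delta)s^2$ on each of the sets in Lemma 2.1(i). By (7), it suffices to enlarge each resulting interval by $2Ls^2$ at both ends. □

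**Lemma 2.3.** *Put $c_0=\gamma(1-\gamma)\sigma_1\eta/(2L^3)$. Every iteration of Algorithm 2.1 satisfies*
$$f(x_{k+1})\le f_{\max}-c_0\chi_k^2,\qquad|f(x_{k+1})-f(x_k)|\le4L^3\chi_k^2,$$
$$\|x_{k+1}-x_k\|\le2L\chi_k,\qquad\chi_{k+1}\le4L^2\chi_k .$$

**Proof.** Let $\pi=-g_k^Td_k$. The trial direction $(x_k^+-x_k)/L$ shows that $Q_k^*\le-\chi_k^2/(2L)$. By (4),
$$\pi\ge\eta\chi_k^2/(2L),\qquad\|d_k\|^2\le2L\pi .$$
Inequality (3) with $t=1/(2L)$ gives $\pi\le L\chi_k^2+\pi/2$. Hence $\pi\le2L\chi_k^2$ and $\|d_k\|\le2L\chi_k$. This proves the third estimate. It also proves the second, because $|f(x_{k+1})-f(x_k)|\le\pi+\frac L2\|d_k\|^2$.

Next, $f(x_k+\alpha d_k)\le f(x_k)-\alpha\pi(1-\alpha L^2)$, so every $\alpha\le(1-\gamma)/L^2$ passes the test in Step 2. The accepted steplength is thus at least $\sigma_1(1-\gamma)/L^2$. The first estimate follows.

Finally, let $d=x_{k+1}-x_k$, $u\in\Omega$ and $u'=u-x_{k+1}$. Using $g_k^Td\le0$ and (3) with $t=1/4$,
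$$-g_{k+1}^Tu'\le2\chi_k^2+\tfrac18\|u'+d\|^2+L\|d\|\|u'\|\le2\chi_k^2+(L^2+\tfrac14)\|d\|^2+\tfrac12\|u'\|^2 .$$
Therefore $\chi_{k+1}^2\le4\chi_k^2+10L^4\chi_k^2\le16L^4\chi_k^2$. □

To handle the nonmonotone search we group the iterations in blocks, as in [6, Lemma 2.3]. Put $V_0=f(x_0)$ and, for every completed block,
$$V_j=\max\{f(x_k):(j-1)M<k\le jM\}.$$
Choose $k_j\in[(j-1)M,jM)$ with $V_j=f(x_{k_j+1})$. By induction on $k$, we have $f_{\max}\le V_{j-1}$ for $(j-1)M\le k<jM$. Lemma 2.3 then gives
$$V_j\le V_{j-1}-c_0\chi_{k_j}^2. \tag{9}$$

**Lemma 2.4.** *In any run, the number of indices $j$ with $s/2<\chi_{k_j}\le s$ is at most*
$$177\,L^3c_0^{-1}n^3(D/\delta)\,\mathcal N(t(s)).$$

**Proof.** For these indices, $|V_j-f(x_{k_j})|\le4L^3s^2$. By Lemma 2.2, the values $V_j$ lie in at most $\mathcal N(t(s))$ intervals of length $44L^3n^3(D/\delta)s^2$. By (9), any two of them differ by more than $c_0s^2/4$. □

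**Proof of Theorem 2.1.** Every block completed before the first index with $\chi_k\le\varepsilon$ satisfies $\varepsilon<\chi_{k_j}\le G$. Summing Lemma 2.4 over $s=2^{-i}G$, $i\ge0$, we obtain
$$T(\varepsilon)\le M+\frac{177ML^3n^3D}{c_0\delta}\sum_{i:\ 2^{-i}G>\varepsilon}\mathcal N\big(2^{-i}t(G)\big).$$
The sum has at most $\log_2(2G/\varepsilon)$ terms. So (a) follows from Lemma 2.1(ii), and (b) from Lemma 2.1(iii).

For (c), note that $\sup_i\mathcal N(2^{-i}t(G))$ is almost surely finite. In an infinite run, Lemma 2.4 then gives $\sum_j\chi_{k_j}<\infty$. Since $k_{j+1}-k_j<2M$, Lemma 2.3 implies that $\sum_k\chi_k$ and $\sum_k\|x_{k+1}-x_k\|$ are finite. Hence $x_k$ converges to a stationary point $x_*$.

The map $R$ of Lemma 2.1 is Lipschitz. By Rademacher's theorem and the area formula [12], for almost every $v$ it has a nonsingular derivative at every point of $R^{-1}(v)$. Let $\omega_k$ be the vector in (7) for $x=x_k$. The points $w_k=\omega_k+2\Lambda x_k^+$ converge to $w_*=v+2\Lambda x_*$, and $\|R(w_k)-v\|\le2L\chi_k$. Thus $R(w_*)=v$ and $\|w_k-w_*\|=O(\chi_k)$. It follows that $\|x_k^+-x_*\|=O(\chi_k)$.

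Now (7), (8), Lemma 2.3 and (9) give
$$0\le V_j-f(x_*)=O(\chi_{k_j}^2)=O(V_{j-1}-V_j).$$
So $V_j-f(x_*)$ decays geometrically. By (9) and Lemma 2.3, the same holds for $\chi_k$ and for $\|x_k-x_*\|$. □

**Remark.** The lower bound on the accepted steplength also bounds the number of function evaluations per iteration, in terms of $L$, $\gamma$, $\sigma_1$ and $\sigma_2$ only.

## 3 The cost of the approximate projections

We now take $B_k=I/\lambda_k$ with $\lambda_k\in[1/L,L]$. This includes the safeguarded spectral choice. As in [6], we can project onto each of the sets that define $\Omega$, and we can compute the largest feasible step along a segment.

**Assumption 3.1.** We have $\Omega=\bigcap_{i=1}^p\Omega_i$ and $\Omega_i=C_i+a_i$, where $C_1,\dots,C_p$ are fixed closed convex sets. The vector $a=(a_1,\dots,a_p)$ is uniform in $[-\delta,\delta]^{np}$ and independent of $v$. For every $a$, the set $\Omega$ lies in the fixed set $X$ and contains a ball of radius $r\in(0,1]$. The starting point $x_0$ is the center of such a ball.

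In this section, $\mathcal P$ may also depend polynomially on $p$ and $1/r$.

There are two difficulties. First, the points to be projected depend on $(v,a)$ through the whole run, so they cannot be regarded as generic. We need an estimate that holds at all feasible points at once. Second, criterion (4) demands exact feasibility, while the iterates approach the boundary. We deal with this by averaging Dykstra's output with its outputs for slightly displaced sets. This is an algorithmic form of the successive approximation argument behind the open mapping theorem for convex multifunctions [19].

Fix an iteration and write $x=x_k$, $g=g_k$, $\lambda=\lambda_k$. Suppose that $x$ is not stationary and that the ball of radius $r_k\le1$ about $x$ lies in $\Omega$. Put
$$y=x-\lambda g,\qquad q(u)=\tfrac12\|u-y\|^2,$$
so that $\lambda Q_k(u-x)=q(u)-q(x)$. Let $h_i$ be the support function of $\Omega_i$. For $z=(z_1,\dots,z_p)\in\mathbb R^{np}$, write $Sz=\sum_iz_i$ and
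$$\Delta(z)=\tfrac12\|\lambda g+Sz\|^2+\sum_i\big(h_i(z_i)-z_i^Tx\big).$$
This function is closed and convex. If $\Delta(z)$ is finite and $u=(u_1,\dots,u_p)\in\mathbb R^{np}$, define
$$E(u)=(u_1-u_p,\dots,u_{p-1}-u_p,0),\qquad\Gamma_z(u)=\tfrac12\|u_p-y+Sz\|^2+\sum_i\big(h_i(z_i)-z_i^Tu_i\big).$$
Expanding the squares gives
$$q(x)-q(u_p)=\Delta(z)-\Gamma_z(u)-z^TE(u). \tag{10}$$
Taking every $u_i$ equal to $P_\Omega(y)$ gives the first inequality below, and the ball about $x$ gives the second:
$$\Delta(z)\ge-\lambda Q_k^*>0,\qquad\Delta(z)\ge r_k\|z\|. \tag{11}$$
Along Dykstra's iteration, $-\Delta(z)/\lambda$ is the computable lower bound $a_\ell$ of [6].

Let $b=(b_1,\dots,b_p)$ with $b_p=0$. A *cycle with offset $b$* updates $z$ and produces $u$ by executing, for $i=1,\dots,p$,
$$y_i=y-\sum_{j\ne i}z_j+b_i,\qquad u_i=P_{\Omega_i}(y_i),\qquad z_i\leftarrow y_i-u_i .$$
This is one cycle of Dykstra's algorithm for the sets $\Omega_i-b_i$. The next lemma expresses its interpretation as dual coordinate descent [15].

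**Lemma 3.1.** *After a cycle with offset $b$, we have $u_i\in\Omega_i$, $z_i\in N_{\Omega_i}(u_i)$ and $u_p=y-Sz$. The cycle lowers $\Delta(z)-b^Tz$ by at least $\|E(u)-b\|^2/p^2$.*

**Proof.** The first assertions are immediate. Let $s_i$ be the change in $z_i$. Since $u_i\in\partial h_i(z_i)$, step $i$ minimizes $\Delta(z)-b^Tz$ with respect to $z_i$. This function is $1$-strongly convex in $z_i$, so the total decrease is at least $\frac12\sum_i\|s_i\|^2$.

Just after step $i$, we have $y-Sz=u_i-b_i$. Hence $u_i-u_p-b_i=\sum_{j>i}s_j$. The Cauchy–Schwarz inequality now gives $\|E(u)-b\|^2\le\frac{p^2}2\sum_j\|s_j\|^2$. □

In particular, $h_i(z_i)=z_i^Tu_i$ after a cycle, so $\Delta(z)$ and $\Gamma_z$ can be evaluated.

**Algorithm 3.1: Approximate projection with corrections**

The parameters are $\beta,\eta'\in(0,1)$. Put $\eta=\beta\eta'$ and $\kappa=(1-\eta')/4$. Start with $z=0$ and $m=1$.

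**Step 1.** *Ordinary cycles.* From the current $z$, run cycles with offset $0$ until one ends with $\|E(u)\|^2\le\Delta(z)/m$. Put $\bar\Delta=\Delta(z)$ and $\tau=\sqrt{\bar\Delta/m}$.

**Step 2.** *Acceptance test.* Let $\hat x=x+\alpha(u_p-x)$, with the largest $\alpha\in[0,1]$ for which $\hat x\in\Omega$. If $q(x)-q(\hat x)\ge\eta'\bar\Delta$, return $d_k=\beta(\hat x-x)$.

**Step 3.** *Displaced cycles.* Put $b=-2\tau E(u)/\|E(u)\|$. Starting from a copy of $z$, run at most $2p^2m$ cycles with offset $b$. Stop as soon as the output $u'$ satisfies $\|E(u')-b\|\le\tau$. If this never happens, or if $\Gamma_z(u')>2\kappa\bar\Delta$, double $m$ and go to Step 1.

**Step 4.** *Averaging.* With $t=\|E(u)\|/(\|E(u)\|+2\tau)$, replace $u$ by $(1-t)u+tu'$. Go to Step 2.

Steps 1 and 2 follow the procedure of [6]. Steps 3 and 4 are the correction. The storage is $O(p)$ vectors of $\mathbb R^n$, and there is at most one computation of $\alpha$ per cycle.

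By (11) and the convexity of $Q_k$, a returned direction satisfies (4). By the convexity of $\Omega$, the next iterate is the center of a feasible ball of radius $(1-\beta)r_k$. We may therefore take $r_k=(1-\beta)^kr$.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let Algorithm 2.1 obtain its directions from Algorithm 3.1. Then the method is well defined and all its iterates are interior to $\Omega$. Moreover, for $\zeta\in(0,1)$, the following holds with probability at least $1-\zeta$. For every $\varepsilon\in(0,G]$, every run reaches $\chi_k\le\varepsilon$ using at most*
$$\frac{\mathcal PA}\zeta\,\log_2\frac{2G}\varepsilon\ \text{ iterations}\qquad\text{and}\qquad\Big(\frac{\mathcal PA}\zeta\Big)^4\log_2^2\frac{2G}\varepsilon\ \text{ cycles in total.}$$

The proof has a deterministic part and a probabilistic part. They are linked by the condition
$$\operatorname{diam}\{z:\Delta(z)\le2s^2\}\le Ks\qquad\text{for all }s\in(0,LG], \tag{12}$$
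where the empty set has diameter zero.

**Lemma 3.2.** *If (12) holds with $K\ge1$, then Algorithm 3.1 returns after at most $48p^2K^2\ell_k/\kappa^2$ cycles, where $\ell_k=\log_2(2LG/(\kappa r_k))$.*

**Proof.** We first bound the work for one value of $m$.

The point $x-t\lambda g$ is feasible for $t=r_k/(LG)$. By (11), every value of $\Delta$ is therefore at least $(1-(1-t)^2)\Delta(0)\ge t\Delta(0)$. By Lemma 3.1, $\Delta(z)\le\Delta(0)$ throughout Step 1, and each cycle of that step except the last divides $\Delta(z)$ by at least $1+1/(p^2m)$. So Step 1 takes at most $1+p^2m\log_2(LG/r_k)\le p^2m\ell_k$ cycles.

Let $u^0$ be the output of Step 1, so that $\Gamma_z(u^0)=0$. By convexity, every $u$ that reaches Step 2 satisfies $u_i\in\Omega_i$ and $\Gamma_z(u)\le2\kappa\bar\Delta$.

We claim that Step 2 accepts whenever $\|E(u)\|\le\kappa r_k$. In that case (10) and (11) give $q(x)-q(u_p)\ge(1-3\kappa)\bar\Delta$. Also, for each $i$,
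$$x+\frac{u_p-x}{1+\kappa}=\frac1{1+\kappa}\,u_i+\frac\kappa{1+\kappa}\Big(x+\frac{u_p-u_i}\kappa\Big)\in\Omega_i ,$$
so $\alpha\ge1-\kappa$. By the convexity of $q$,
$$q(x)-q(\hat x)\ge(1-\kappa)(1-3\kappa)\bar\Delta\ge\eta'\bar\Delta .$$
This proves the claim. In particular, $E(u)\ne0$ in Step 3.

In Step 4 we have $(1-t)E(u)+tb=0$. The new value of $E(u)$ is thus $t(E(u')-b)$, whose norm is at most half the previous one. Initially $\|E(u^0)\|\le\tau\le LG$. So Step 3 is executed at most $\ell_k$ times, and one value of $m$ costs at most $3p^2m\ell_k$ cycles.

Next we show that $m$ is not doubled once $m\ge(2K/\kappa)^2$. Put $s=\sqrt{\bar\Delta}\le LG$. Then
$$\|b\|Ks=2K\bar\Delta/\sqrt m\le\kappa\bar\Delta .$$
By Lemma 3.1, the convex function $\psi(z')=\Delta(z')-b^T(z'-z)$ is at most $\bar\Delta$ at every iterate $z'$ of Step 3.

Suppose that such an iterate had $\Delta(z')>2\bar\Delta$. The function $\Delta$ is continuous on the segment $[z,z']$, so this segment would contain a point $z''$ with $\Delta(z'')=2\bar\Delta$. Convexity would give $\psi(z'')\le\bar\Delta$, whereas (12) gives $\psi(z'')\ge(2-\kappa)\bar\Delta$. This is impossible. Hence, again by (12), all the iterates satisfy
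$$\|z'-z\|\le Ks,\qquad\psi(z')\ge-\kappa\bar\Delta .$$
Each unsuccessful cycle lowers $\psi$ by more than $\tau^2/p^2=\bar\Delta/(p^2m)$. So one of the first $2p^2m$ cycles succeeds.

Let $(u',z')$ be its output. We have $(z_i')^T(u_i^0-u_i')\le0$ and $S(z-z')=u_p'-u_p^0$. Therefore
$$\begin{aligned}\Gamma_z(u')&\le\tfrac12\|u_p'-u_p^0\|^2+\sum_i(z_i-z_i')^T(u_i^0-u_i')\\&=-\tfrac12\|u_p'-u_p^0\|^2+(z-z')^T\big(E(u^0)-E(u')\big)\le4\tau Ks\le2\kappa\bar\Delta .\end{aligned}$$
Thus $m$ is not doubled. The values of $m$ that occur add up to at most $16K^2/\kappa^2$, and the lemma follows. □

By (11), condition (12) always holds with $K=4LG/r_k$, so Algorithm 3.1 always terminates. That constant grows exponentially with $k$. The next lemma replaces it by one that is independent of the iterate.

**Lemma 3.3.** *With probability at least $1-\zeta$, condition (12) holds with $K=\mathcal PA/\zeta$ for all $x\in\Omega$ and all $\lambda\in[1/L,L]$ simultaneously.*

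**Proof.** Put $N=n(p+1)$, $D'=14\sqrt n\,L^3G^2D/r$ and $\nu=\delta/(ND')$. Let $\varphi_i$ be the support function of $C_i$ plus the indicator function of $D'U$. We apply Lemma 2.1 to $\theta=(v,-a)$ and
$$\Phi(x,w)=\big(\nabla F(x)+N_X(x)+Sw,\ \partial\varphi_1(w_1)-x,\dots,\partial\varphi_p(w_p)-x\big),$$
$$\Lambda=\operatorname{diag}\Big(H+\frac\delta{ND}I,\ \nu I\Big),\qquad Z=DU\times(D'U)^p .$$
These objects do not depend on $(v,a)$. The map $\Phi+\Lambda$ is the sum of a convex subdifferential and a skew-symmetric linear map, so it is maximal monotone [20, Chapter 12]. Also $A'\le(1+1/N)^NA\le eA$, and the smallest eigenvalue of $\Lambda$ is $\nu$.

Fix $x\in\Omega$, $\lambda\in[1/L,L]$ and $s\in(0,LG]$. Let $\Delta(z)\le2s^2$ and $w=z/\lambda$. Then
$$\|g(x)+Sw\|\le2Ls,\qquad\sum_i\big(h_i(w_i)-w_i^Tx\big)\le2Ls^2. \tag{13}$$
Put $u_i=P_{\Omega_i}(x+w_i)$ and $w_i'=x+w_i-u_i\in N_{\Omega_i}(u_i)$. Since $x\in\Omega_i$,
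$$\|u_i-x\|^2\le w_i^T(u_i-x)\le h_i(w_i)-w_i^Tx .$$
Consequently,
$$\|w'-w\|^2=\sum_i\|u_i-x\|^2\le(2Ls)^2. \tag{14}$$
The ball about $x_0$ and (13) give
$$r\|w\|\le\sum_i\big(h_i(w_i)-w_i^Tx_0\big)\le2Ls^2+(G+2Ls)\sqrt nD\le5\sqrt n\,L^3G^2D .$$
Thus $\|w'\|\le D'/2$, and so $u_i-a_i\in\partial\varphi_i(w_i')$. It follows that $\Phi(x,w')-\theta$ contains the vector
$$\big(g(x)+Sw',\ u_1-x,\dots,u_p-x\big).$$
By (13) and (14), its Euclidean norm is at most $6\sqrt p\,Ls$.

Put $\hat t(s)=6Ls\sqrt{p/\nu}$, and choose $t=2^{-j}\hat t(LG)$ with $\hat t(s)\le t<2\hat t(s)$. We have shown that the continuous map $z\mapsto(x,w')$ sends the convex set $\{\Delta\le2s^2\}$ into $Y(t)$. Its image is connected. By Lemma 2.1(i), the image is covered by at most $\mathcal N(t)$ sets of Euclidean diameter at most $3Nt/\sqrt\nu$.

The projection of a connected set onto any line is an interval. Hence the diameter of the image is at most $3Nt\,\mathcal N(t)/\sqrt\nu$. Using (14) and $z=\lambda w$, we conclude that
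$$\operatorname{diam}\{\Delta\le2s^2\}\le\Big(4+\frac{36N\sqrt p}\nu\,\sup_j\mathcal N\big(2^{-j}\hat t(LG)\big)\Big)L^2s .$$
The factor in parentheses does not depend on $x$, $\lambda$ or $s$. Lemma 2.1(iii) completes the proof. □

**Proof of Theorem 3.1.** Termination of Algorithm 3.1 and interiority were established above.

Apply Theorem 2.1(b) conditionally on $a$, with $\zeta/2$ in place of $\zeta$. The majorant used there is jointly measurable, since $\Omega$, and hence $R$, depends continuously on $a$ under Assumption 3.1. Apply Lemma 3.3 with $\zeta/2$ as well. Both conclusions hold with probability at least $1-\zeta$.

By Lemma 3.2, the first $T$ iterations then use at most
$$\frac{48p^2K^2}{\kappa^2}\sum_{k<T}\Big(\ell_0+k\log_2\frac1{1-\beta}\Big)\le\mathcal PK^2T^2$$
cycles. Substituting the bounds for $K$ and $T$ gives the result. □

**Remark.** The method can recognize approximate stationarity. By (3) and the proof of Lemma 2.3, $\chi_k^2/(2L)\le-Q_k^*\le L\chi_k^2/2$. So, when Algorithm 3.1 returns,
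$$\chi_k^2/(2L^2)\le\bar\Delta\le L^2\chi_k^2/(2\eta').$$

## 4 A lower bound

### 4.1 Test problem

Let $n\ge2$ and $0<\rho\le2\delta\le1$. Take $\Omega=X=U$ and $D=1$. Coordinates are denoted by superscripts. Put $\omega_0=1-1/(2n)$ and $\rho'=\omega_0\rho$.

Choose a smooth nondecreasing function $\phi$ that equals $-1$ on $(-\infty,-\frac12]$, $0$ on $[-\frac{\omega_0}2,\frac{\omega_0}2]$, and $1$ on $[\frac12,\infty)$. Define
$$F(x)=-\frac{\rho'}2\sum_{i<n}\big(x^{(i)}\big)^2+\vartheta\,x^{(n)}\sum_{i<n}3^{-i}\phi\big(x^{(i)}\big). \tag{15}$$
Here $\vartheta\in(0,\delta]$ is so small that the Hessian of the second term has norm at most $\rho/(2n)$ on $U$. Then $\|\nabla^2F\|\le\rho$ on $U$. Assumption 2.1 holds with $H=\rho I$, $G=\sqrt n$ and any $L\ge1$, and $A=(1+\rho/\delta)^n$.

The first $n-1$ coordinates have many resting positions, and each position gives the last coordinate a different slope. A single nearly vanishing slope is enough to produce a slow run.

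### 4.2 Number of iterations

**Theorem 4.1.** *For problem (15), put $t_0=3^{1-n}\vartheta$. Then, for $0<\varepsilon<t_0/2$,*
$$\mathbb E\,T(\varepsilon)\ge\frac{(1+\rho/\delta)^n}{66\,L\,\delta}\,\ln\frac{t_0}{2\varepsilon}.$$
*This remains true if the runs are restricted to exact projections and to any prescribed rule $B_k=I/\lambda_k$ with $\lambda_k\in[1/L,L]$, the starting point being free.*

**Proof.** For $i<n$, define three types of *resting value* for $x^{(i)}$:

- Type $1$ is the value $\frac12$. It is available when $v^{(i)}\ge-\rho'/2$.
- Type $-1$ is the value $-\frac12$. It is available when $v^{(i)}\le\rho'/2$.
- Type $0$ is the value $-v^{(i)}/\rho'$. It is available when $|v^{(i)}|\le\omega_0\rho'/2$.

At a resting value, $\phi$ equals the type and $\phi'=0$. An exact projected gradient step therefore leaves that coordinate fixed, whatever the value of $x^{(n)}$. The three probabilities of availability add up to
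$$1+\frac{(1+\omega_0)\rho'}{2\delta}\ge\Big(1-\frac1n\Big)\Big(1+\frac\rho\delta\Big).$$
For $b\in\{-1,0,1\}^{n-1}$, let $\pi_b$ be the probability that type $b_i$ is available for every $i<n$. By independence, and since $1+\rho/\delta\le3$,
$$\sum_b\pi_b\ge\Big(1-\frac1n\Big)^{n-1}\Big(1+\frac\rho\delta\Big)^{n-1}\ge\frac A{3e}.$$

Put $s_b=\vartheta\sum_{i<n}3^{-i}b_i$, and fix $t\in[2\varepsilon,t_0]$. Suppose that $b$ is available and that $s=v^{(n)}-s_b\in(\varepsilon,t]$. Start at the corresponding resting values, with $x^{(n)}=-\frac12$. Only the last coordinate moves, and it advances by at most $Ls$ per iteration. While it is nonpositive, $\chi_k=s>\varepsilon$. Hence $T(\varepsilon)>1/(2Lt)$.

The numbers $s_b$ lie in $[-\delta/2,\delta/2]$ and differ pairwise by at least $t_0$, where $t_0\le\delta/3$. So the intervals $(s_b+\varepsilon,s_b+t]$ are disjoint subsets of $[-\delta,\delta]$. It follows that
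$$\mathbb P\Big(T(\varepsilon)>\frac1{2Lt}\Big)\ge\frac{t-\varepsilon}{2\delta}\sum_b\pi_b\ge\frac{At}{12e\delta}.$$
Integrating this tail bound,
$$\mathbb E\,T(\varepsilon)\ge\int_{2\varepsilon}^{t_0}\frac{At}{12e\delta}\,\frac{dt}{2Lt^2}=\frac A{24eL\delta}\ln\frac{t_0}{2\varepsilon}.$$
Since $24e<66$, the theorem follows. □

Fix $L$ and the parameters of the algorithm, and let $D=1$ and $0<\rho\le2\delta\le1$. By Theorems 2.1 and 4.1, the worst value of $\limsup_{\varepsilon\to0}\mathbb E\,T(\varepsilon)/\log(1/\varepsilon)$ lies between constant multiples of $A/\delta$ and $n^3A/\delta$. For fixed $\delta$, it is polynomial in $n$ if and only if $\rho=O((\log n)/n)$.

## 5 Final remarks

Under a random linear perturbation, the expected number of iterations of SPG and of its inexact versions is logarithmic in the accuracy. This holds for every objective with Lipschitz gradient on every compact convex set. Nonconvexity enters only through the factor $A$. When the sets are also translated at random and their intersection contains a ball of fixed radius, the same volume controls the cost of the projections.

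Three limitations remain. First, $A$ is exponential in $n$ for strongly nonconvex problems. Theorem 4.1 shows that this is unavoidable in a bound that is uniform over starting points. It does not address a starting point fixed before the perturbation is drawn, or other algorithms.

Second, Theorem 3.1 uses the correction in Steps 3 and 4 of Algorithm 3.1. We have not proved it for the unmodified inner procedure of [6].

Third, the polynomial factors have not been optimized, and the correction has not been tested numerically.
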